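# Treatment Effect Risk: A Short Proof of the Bounds and a Corrected Endpoint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data reveal at most one potential outcome per individual, so the conditional value at risk (CVaR) of the individual treatment effect can only be bounded. Nussli and Roth bound it from below by an average of covariate-conditional CVaRs. Their main theorem places this average in an identifiable interval. We prove their bounds, and the attainment of the upper one, directly from the definition of the CVaR, using only the inequality $(a+b)_+\le a_++b_+$ and the fact that pairwise intersecting compact intervals share a point. The remaining clause of their theorem, that co-monotonic potential outcomes reach the stated lower endpoint, is false. We give counterexamples, prove the clause with the correct endpoint, and determine exactly when the original version holds.

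## 1 Introduction and Motivation

A treatment that helps on average may still harm part of the population. Kallus [2023] measures this risk by the CVaR of the individual treatment effect (ITE), which is the mean effect in the worst-affected group of a given size. He bounds it using the conditional average treatment effect. Nussli and Roth give a complementary bound that responds to the variability left unexplained by the covariates. Their bound depends on the unobserved coupling of the potential outcomes, and their main result, Theorem 2, encloses it between two identifiable quantities.

Their proof imports four results:

- sub-additivity of the CVaR [Embrechts and Wang, 2015];
- its co-monotonic additivity [Kusuoka, 2001];
- its representation as an integral of quantiles [Acerbi and Tasche, 2002];
- bounds for $D_2$-functionals [Fan and Park, 2010].

Sub-additivity has a well-known short proof from the minimization formula for the CVaR [Pflug, 2000]. The work lies in the equality case. The usual route first shows that a quantile solves the minimization problem [Rockafellar and Uryasev, 2002], and then that quantiles add under co-monotonicity. The route closest to ours is that of Kaas et al. [2002], who split the excess of a co-monotonic sum over a threshold into the excesses of its summands. They find the individual thresholds by completing the support to a connected curve and intersecting it with a hyperplane. For continuous, strictly monotone functions, this splitting appears in Jamshidian [1989].

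We keep the splitting idea but obtain the threshold as a single supremum, by the one-dimensional case of Helly's theorem. The inequality and its equality case then come from the same line. No minimizer is located, no quantile or curve is constructed, and atoms need no separate treatment. This step is our simplification, and the resulting proof imports none of the four results above.

One clause of the original theorem is false and so cannot be proved as printed. Sections 1.1 and 1.2 fix the notation and list the original claims. Section 2.1 proves all the true ones together with a corrected form of the false one, and Section 2.2 shows that the correction is necessary. Section 3 applies the argument to the CVaR of the ITE itself, and Section 4 concludes.

### 1.1 Setting

Let $X\in\mathbb R^p$ be the covariates and let $Y^{(1)},Y^{(0)}$ be real potential outcomes. Write
$$\delta:=Y^{(1)}-Y^{(0)},\qquad \tau(X):=\mathbb E(\delta\mid X).$$
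We assume only that both potential outcomes are integrable. Nussli and Roth assume $\mathbb E\delta^2<\infty$. Under that assumption their endpoints are defined only for integrable potential outcomes (Appendix 5.2), so no generality is lost. Unconfoundedness serves to identify the laws of $Y^{(1)}\mid X$ and $Y^{(0)}\mid X$, and it plays no part in the proofs.

**Notation.** We write $u_+:=\max(u,0)$. A pair $(V,W)$ is *co-monotonic* if $(V,W)\overset d=(g(Z),f(Z))$ for a real random variable $Z$ and non-decreasing functions $g,f$. It is *counter-monotonic* if $(V,-W)$ is co-monotonic. Either property holds *$X$-conditionally* if it holds under the conditional law given $X=x$ for almost every $x$.

### 1.2 Problem Definition

Fix $\alpha\in(0,1)$. For integrable $Z$, we use the definition in Equation (4) of Nussli and Roth, in which the tail has mass $1-\alpha$:
$$\mathrm{CVaR}_\alpha(Z):=\inf_{\beta\in\mathbb R}H_Z(\beta),\qquad H_Z(\beta):=\beta+\frac{\mathbb E(Z-\beta)_+}{1-\alpha}.\tag{1}$$
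The same formulas under the conditional law define $H_{Z\mid X}$ and $\mathrm{CVaR}_\alpha(Z\mid X)$. The latter is measurable, because by continuity the infimum may be taken over rational $\beta$. It lies between $\mathbb E(Z\mid X)$ and $\mathbb E(Z_+\mid X)/(1-\alpha)$. Hence
$$R(Z):=\mathbb E\,\mathrm{CVaR}_\alpha(Z\mid X)$$
is finite. The estimand is $R(\delta)$, and the proposed endpoints are
$$
\begin{aligned}
\psi_{lb}&:=\max\big\{R(Y^{(1)})-R(Y^{(0)}),\ R(-Y^{(0)})-R(-Y^{(1)})\big\},\\
\psi_{ub}&:=R(Y^{(1)})+R(-Y^{(0)}).
\end{aligned}\tag{2}
$$
Theorems 1 and 2 of Nussli and Roth together make four claims.

- **(A)** $\mathrm{CVaR}_\alpha(\delta)\ge R(\delta)$, and equality is possible for every law of $\delta$.
- **(B)** $\psi_{lb}\le R(\delta)\le\psi_{ub}$ and $\mathrm{CVaR}_\alpha(\delta)\ge\psi_{lb}$. (We read their $\varphi_{lb}$ as $\psi_{lb}$.)
- **(C)** $R(\delta)=\psi_{ub}$ for $X$-conditionally counter-monotonic potential outcomes.
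- **(D)** $R(\delta)=\psi_{lb}$ for $X$-conditionally co-monotonic potential outcomes.

Claim (D) is the false one. To state its correction, let $Q_a(\cdot\mid x)$ be the quantile function of $Y^{(a)}$ given $X=x$, and let $U$ be uniform on $(0,1)$ and independent of $X$. The pair $(Q_1(U\mid X),Q_0(U\mid X))$ is $X$-conditionally co-monotonic and has the same conditional marginals as the potential outcomes. Put
$$\delta^*:=Q_1(U\mid X)-Q_0(U\mid X),\qquad \psi_{co}:=R(\delta^*).\tag{3}$$
Like the quantities in (2), $\psi_{co}$ depends only on the law of $X$ and the two conditional marginals.

## 2 Main Results

Section 2.1 contains the complete proof of the bounds. Section 2.2 examines Claim (D).

### 2.1 Causal Estimand and Partial Identification

We begin with Claim (A), for which we keep the argument of Nussli and Roth.

**Theorem 1.** *We have $\mathrm{CVaR}_\alpha(\delta)\ge R(\delta)$. Whatever the law of $\delta$, equality holds if $X$ is constant.*

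*Proof.* For every $\beta$, we have $H_\delta(\beta)=\mathbb E\,H_{\delta\mid X}(\beta)\ge R(\delta)$. If $X$ is constant, conditioning changes nothing. □

The next lemma is the core of the proof. Its statement is classical.

**Lemma 1.** *For integrable $V,W$,*
$$\mathrm{CVaR}_\alpha(V+W)\le\mathrm{CVaR}_\alpha(V)+\mathrm{CVaR}_\alpha(W),$$
*with equality if $(V,W)$ is co-monotonic.*

*Proof.* For all real $\beta$ and $s$,
$$(V+W-\beta)_+\le(V-s)_++\big(s-(\beta-W)\big)_+.\tag{4}$$
Taking expectations gives $H_{V+W}(\beta)\le H_V(s)+H_W(\beta-s)$. Since $s$ and $\beta-s$ are arbitrary, the inequality follows.

For the equality, only the joint law matters, so let $V=g(Z)$ and $W=f(Z)$. Fix $\beta$, and let $I_z$ be the closed interval whose endpoints are $g(z)$ and $\beta-f(z)$, in either order. No $I_z$ lies strictly to the left of another $I_{z'}$, since that would give both $g(z)<g(z')$ and $f(z)>f(z')$. Thus every left endpoint is at most every right endpoint, and the supremum $s$ of the left endpoints belongs to every $I_z$.

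This $s$ always lies between $V$ and $\beta-W$. The two brackets on the right of (4) therefore never have opposite signs, and (4) is an equality. Hence
$$H_{V+W}(\beta)=H_V(s)+H_W(\beta-s)\ge\mathrm{CVaR}_\alpha(V)+\mathrm{CVaR}_\alpha(W).$$
Take the infimum over $\beta$. □

Theorem 1 and Lemma 1 suffice for Claims (A), (B) and (C). The second lemma is needed only to repair (D). It is a special case of the rearrangement inequalities of Cambanis et al. [1976] and Tchen [1980]; see Côté and Wang [2026] for a recent treatment. We prove it from the Fréchet bound by writing a positive part as a maximum, a device familiar from Crandall and Tartar [1980].

**Lemma 2.** *Let $(V^*,W^*)$ be co-monotonic with the same marginals as the integrable pair $(V,W)$. Then $H_{V^*-W^*}(\beta)\le H_{V-W}(\beta)$ for every $\beta$.*

*Proof.* Take $V^*=g(Z)$ and $W^*=f(Z)$. Put $M:=\max(V,W+\beta)$ and $M^*:=\max(V^*,W^*+\beta)$. For each $t$, one of the events $\{g(Z)>t\}$ and $\{f(Z)+\beta>t\}$ contains the other, so
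$$\mathbb P(M^*>t)=\max\{\mathbb P(V>t),\ \mathbb P(W+\beta>t)\}\le\mathbb P(M>t).$$
Thus $\mathbb EM^*\le\mathbb EM$. Subtracting $\mathbb EW^*+\beta=\mathbb EW+\beta$ gives $\mathbb E(V^*-W^*-\beta)_+\le\mathbb E(V-W-\beta)_+$. □

We can now state the main theorem in its corrected form.

**Theorem 2.** *For every $\alpha\in(0,1)$,*
$$\psi_{lb}\le\psi_{co}\le R(\delta)\le\psi_{ub}\qquad\text{and}\qquad\mathrm{CVaR}_\alpha(\delta)\ge\psi_{co}\ge\psi_{lb}.\tag{5}$$
*If the potential outcomes are $X$-conditionally counter-monotonic, then $R(\delta)=\psi_{ub}$. If they are $X$-conditionally co-monotonic, then $R(\delta)=\psi_{co}$.*

*Proof.* Apply Lemma 1 conditionally on $X$ and average. This gives $R(V+W)\le R(V)+R(W)$, with equality for $X$-conditionally co-monotonic pairs. Use this on the three sums
$$\delta=Y^{(1)}+(-Y^{(0)}),\qquad Y^{(1)}=\delta+Y^{(0)},\qquad -Y^{(0)}=\delta+(-Y^{(1)}),\tag{6}$$
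as Nussli and Roth do. The first gives $R(\delta)\le\psi_{ub}$, with equality in the counter-monotonic case. The other two give $\psi_{lb}\le R(\delta)$. Applied to the pair defining $\delta^*$, this last inequality reads $\psi_{lb}\le\psi_{co}$.

Next, apply Lemma 2 conditionally on $X$, take the infimum over $\beta$, and average. This gives $\psi_{co}\le R(\delta)$. If the potential outcomes are themselves $X$-conditionally co-monotonic, exchanging the roles of the two pairs gives the reverse inequality. The bound on $\mathrm{CVaR}_\alpha(\delta)$ follows from Theorem 1. □

**Remark 1.** Given the law of $X$ and the conditional marginals, neither $\psi_{co}$ nor $\psi_{ub}$ can be improved as a bound on $R(\delta)$. They are reached by pairing $Q_1(U\mid X)$ with $Q_0(U\mid X)$ and with $Q_0(1-U\mid X)$, respectively.

### 2.2 The Lower Endpoint

The original proof of (D) asserts that co-monotonicity of $(Y^{(1)},Y^{(0)})$ implies that of $(\delta,Y^{(0)})$. However, a difference of non-decreasing functions need not be non-decreasing, and the claim itself fails.

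**Example 1.** Let $X$ be constant, let $\alpha=2/3$, and let $(Y^{(1)},Y^{(0)})$ be uniform on
$$(0,0),\quad(3,2),\quad(4,4).$$
This pair is co-monotonic. If a variable $Z$ takes its maximum $m$ with probability at least $1-\alpha$, then $H_Z(m)=m$ and $H_Z(\beta)\ge\beta+(m-\beta)_+\ge m$, so $\mathrm{CVaR}_\alpha(Z)=m$. Therefore
$$R(\delta)=1,\qquad\psi_{lb}=\max\{4-4,\ 0-0\}=0.$$

**Example 2.** The claim fails at every level $\alpha$. Let $X$ be uniform on $\{0,1\}$, let $N$ be an independent standard normal variable, and set
$$Y^{(1)}=(1+X)N,\qquad Y^{(0)}=(2-X)N.$$
This pair is $X$-conditionally co-monotonic. Put $c:=\mathrm{CVaR}_\alpha(N)$, which is positive, for instance by (8) below. By scaling and symmetry, all four terms $R(\pm Y^{(a)})$ equal $3c/2$, so $\psi_{lb}=0$. But $\delta=(2X-1)N$ is standard normal given $X$, so $R(\delta)=c>0$.

By Theorem 2, no coupling at all reaches $\psi_{lb}$ in either example.

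To describe when (D) does hold, put $D_x:=Q_1(\cdot\mid x)-Q_0(\cdot\mid x)$. Adapting the tail events of Wang and Zitikis [2021], call $B\subset(0,1)$ a *tail set* of a function $h$ on $(0,1)$ if, for some real $b$, we have $h\ge b$ almost everywhere on $B$ and $h\le b$ almost everywhere off $B$.

**Proposition 1.** *We have $\psi_{co}=\psi_{lb}$ if and only if $(\alpha,1)$ is a tail set of $D_x$ for almost every $x$, or $(0,1-\alpha)$ is a tail set of $D_x$ for almost every $x$.*

*Proof.* See Appendix 5.1. □

In particular, (D) holds if $D_x$ is non-decreasing for almost every $x$, or non-increasing for almost every $x$. The linear Gaussian example of Nussli and Roth is of this kind, which is why the error does not appear there.

## 3 Application

Nussli and Roth close by suggesting a search for a lower bound that dominates both theirs and that of Kallus [2023] beyond the linear Gaussian case. Lemma 2 supplies one. It is an instance of the known extremality of co-monotonic couplings [Fan and Park, 2010].

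**Corollary 1.** *We have*
$$\mathrm{CVaR}_\alpha(\delta)\ge\mathrm{CVaR}_\alpha(\delta^*)\ge\max\{\psi_{co},\ \mathrm{CVaR}_\alpha(\tau(X))\}.$$

*Proof.* Applying Lemma 2 conditionally and averaging over $X$ gives $H_\delta\ge H_{\delta^*}$. Theorem 1 applied to $\delta^*$ gives $\mathrm{CVaR}_\alpha(\delta^*)\ge\psi_{co}$. Since $\mathbb E(\delta^*\mid X)=\tau(X)$, Jensen's inequality gives $H_{\delta^*}\ge H_{\tau(X)}$. □

The bound $\mathrm{CVaR}_\alpha(\delta^*)$ is sharp, because $\delta^*$ is the ITE of an admissible coupling. In the linear Gaussian example with noise standard deviations $\sigma_1,\sigma_0$, the variable $\delta^*$ is normal with mean $\mathbb E\delta$ and variance $\mathrm{Var}\,\tau(X)+(\sigma_1-\sigma_0)^2$. Its CVaR is then the combined bound in Remark 4 of Nussli and Roth.

## 4 Conclusion

The interval of Nussli and Roth and the attainment of its upper endpoint follow from the pointwise inequality (4), applied to the three sums in (6). Equality requires only a point common to a family of pairwise intersecting intervals. Their lower endpoint $\psi_{lb}$ is a valid bound, but it is reached only under the condition of Proposition 1. In general, co-monotonic potential outcomes reach $\psi_{co}$, which is identified from the same data and is sharp.

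## 5 Appendix

### 5.1 Omitted Proof

*Proof of Proposition 1.* Let $h$ be integrable on $(0,1)$, let $B\subset(0,1)$ be an interval of length $1-\alpha$, and let $m_B(h)$ be the average of $h$ over $B$. By (1),
$$(1-\alpha)\big(H_{h(U)}(\beta)-m_B(h)\big)=\int_B(\beta-h)_++\int_{(0,1)\setminus B}(h-\beta)_+.\tag{7}$$
The right side is non-negative and continuous in $\beta$. It tends to infinity as $|\beta|\to\infty$, so it attains its minimum. Hence $\mathrm{CVaR}_\alpha(h(U))\ge m_B(h)$, with equality exactly when $B$ is a tail set of $h$.

By monotonicity, $B_1:=(\alpha,1)$ is a tail set of each $Q_a(\cdot\mid x)$, and $B_2:=(0,1-\alpha)$ is a tail set of each $-Q_a(\cdot\mid x)$. The two entries of the maximum in (2) are therefore $\mathbb E\,m_{B_1}(D_X)$ and $\mathbb E\,m_{B_2}(D_X)$. It follows that
$$\psi_{co}-\psi_{lb}=\min_{j\in\{1,2\}}\mathbb E\big[\mathrm{CVaR}_\alpha(D_X(U)\mid X)-m_{B_j}(D_X)\big].$$
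Each integrand is non-negative. The $j$-th expectation vanishes exactly when $B_j$ is a tail set of $D_x$ for almost every $x$. □

### 5.2 Details on Integrability

Suppose only that $\mathbb E\delta^2<\infty$ and that the expressions in (2) are defined in the extended reals. We show that both potential outcomes are integrable.

By (1), each of $\mathrm{CVaR}_\alpha(Y^{(1)}\mid X)$ and $\mathrm{CVaR}_\alpha(Y^{(0)}\mid X)$ is at most the other plus the integrable variable $\mathbb E(|\delta|\mid X)/(1-\alpha)$. If one of $R(Y^{(1)})$ and $R(Y^{(0)})$ were infinite, both would be infinite with the same sign, and their difference would be undefined. The same applies to the negated outcomes. Thus all four variables $\mathrm{CVaR}_\alpha(\pm Y^{(a)}\mid X)$ are integrable. In particular, $\mathbb E(|Y^{(a)}|\mid X)<\infty$ almost surely.

For integrable $Z$, write
$$H_Z(\beta)=\mathbb E\max(Z,\beta)+\frac{\alpha}{1-\alpha}\,\mathbb E(Z-\beta)_+.$$
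This is at least $\mathbb EZ_+$ for $\beta\ge0$, and at least $\mathbb EZ+\alpha\,\mathbb EZ_+$ for $\beta\le0$. Consequently
$$-\mathrm{CVaR}_\alpha(-Z)\le\mathbb EZ\le\mathrm{CVaR}_\alpha(Z),\qquad\alpha\,\mathbb EZ_+\le\mathrm{CVaR}_\alpha(Z)+|\mathbb EZ|.\tag{8}$$
Apply (8) conditionally on $X$ to $\pm Y^{(a)}$. The first part shows that $\mathbb E(Y^{(a)}\mid X)$ is integrable. The second then gives $\mathbb E|Y^{(a)}|<\infty$.

## References

Carlo Acerbi and Dirk Tasche. On the coherence of expected shortfall. *Journal of Banking and Finance*, 26:1487–1503, 2002.

Stamatis Cambanis, Gordon Simons, and William Stout. Inequalities for $Ek(X,Y)$ when the marginals are fixed. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 36:285–294, 1976.

Benjamin Côté and Ruodu Wang. On convex order and supermodular order without finite mean. Manuscript, February 2026.

Michael G. Crandall and Luc Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the American Mathematical Society*, 78:385–390, 1980.

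Paul Embrechts and Ruodu Wang. Seven proofs for the subadditivity of expected shortfall. *Dependence Modeling*, 3:126–140, 2015.

Yanqin Fan and Sang Soo Park. Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory*, 26, 2010.

Farshid Jamshidian. An exact bond option formula. *Journal of Finance*, 44:205–209, 1989.

Rob Kaas, Jan Dhaene, David Vyncke, Marc Goovaerts, and Michel Denuit. A simple geometric proof that comonotonic risks have the convex-largest sum. *ASTIN Bulletin*, 32, 2002.

Nathan Kallus. Treatment effect risk: Bounds and inference. *Management Science*, 69, 2023. arXiv:2201.05893.

Shigeo Kusuoka. On law invariant coherent risk measures. *Advances in Mathematical Economics*, 3:83–95, 2001.

Emanuel Nussli and Valentin Roth. Treatment effect risk: Bounds and inference. Preprint, ETH Zürich.

Georg Ch. Pflug. Some remarks on the value-at-risk and the conditional value-at-risk. In *Probabilistic Constrained Optimization: Methodology and Applications*, pages 272–281. Kluwer, 2000.

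R. Tyrrell Rockafellar and Stanislav Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26:1443–1471, 2002.

André H. Tchen. Inequalities for distributions with given marginals. *Annals of Probability*, 8:814–827, 1980.

Ruodu Wang and Ričardas Zitikis. An axiomatic foundation for the Expected Shortfall. *Management Science*, 67:1413–1429, 2021.
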